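\documentclass[12pt,amsmath]{revtex4}
\usepackage{amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}

\begin{document}

\title{Exact Lyapunov spectrum for a family of non-Gaussian isotropic stochastic systems with finite correlation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $\partial_t x=A(t)x$ in $\R^d$, where $A(t)$ is the stationary process on real symmetric matrices with Lagrangian density $\frac1{2\sigma^2}\tr(\dot A^2+A^4)+\tr P(A)$ and $P$ is any real polynomial of degree at most three. This noise is continuous, isotropic and non-Gaussian, and its correlation time is finite. For every $d$ and all values of the parameters we prove an exact formula for all the Lyapunov exponents. The sum of the first $k$ exponents is a logarithmic derivative of a finite-dimensional integral of the square root of the one-time density of $A$. In part of the parameter range the integral is defined by analytic continuation. We also prove that the generalized Lyapunov exponents of this family, after a normalization and a shift of the argument, are invariant under all permutations and sign changes.
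\end{abstract}

\maketitle

\section{Introduction}

A smooth random flow stretches material lines, scalar blobs and frozen-in magnetic fields according to the linear equation
\begin{equation}\label{eq}
\partial_t Q=A(t)Q,\qquad Q(0)=1,
\end{equation}
where $A(t)$ is the velocity gradient along a trajectory \cite{FGV}. We take $A(t)$ to be a stationary ergodic $d\times d$ matrix process, $d\ge2$. It is called isotropic if its law is invariant under $A(\cdot)\mapsto OA(\cdot)O^T$ for every orthogonal $O$. Put
\[
E_k=\|Qe_1\wedge\dots\wedge Qe_k\|,\qquad D_k=E_k/E_{k-1},\qquad E_0=1 .
\]
The Lyapunov exponents (LE) and the generalized Lyapunov exponents (GLE) are
\begin{equation}\label{defs}
\lambda_k=\lim_{t\to\infty}\frac1t\ln D_k,\qquad
w(\eta)=\lim_{t\to\infty}\frac1t\ln\big\langle D_1^{\eta_1}\cdots D_d^{\eta_d}\big\rangle .
\end{equation}
The first limit exists almost surely when $\langle\|A\|\rangle<\infty$ \cite{Oseledets}.

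For isotropic Gaussian white noise the LE are known and are equally spaced \cite{LeJan,Newman}. For a finite correlation time there are expansions around the fast and slow limits \cite{CFKL,SK,GM}, and exact results for telegraph noise in one and two dimensions \cite{FM}.

Il'yn, Kopyev, Sirota and Zybin \cite{IKSZ} sought exact exponents for continuous isotropic non-Gaussian processes given by a Lagrangian density. A saddle-point argument led them to
\begin{equation}\label{shift}
w(\eta)=w_\alpha(\eta+\rho)-w_\alpha(\rho),\qquad \rho_j=\frac{d+1}2-j,
\end{equation}
where $w_\alpha$ is the limiting cumulant generating function of the integrals $\int A_{jj}\,dt$. This formula cannot hold in general. For a centered symmetric Ornstein--Uhlenbeck process with fixed integrated covariance, it gives a positive $\lambda_1$ that does not depend on the correlation time $\tau$, whereas $\lambda_1\le\langle\|A\|\rangle=O(\tau^{-1/2})$.

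The question therefore remains whether the Lyapunov spectrum of such processes can be found exactly. We do this, in every dimension, for a family of quartic Lagrangians. We know of no earlier exact result for the full spectrum when $A$ is a nondegenerate diffusion on symmetric matrices and $d\ge3$.

\subsection{The process}

Let $\Sym$ be the space of real symmetric $d\times d$ matrices. The gradient, Laplacian, volume and Brownian motion on $\Sym$ refer to the scalar product $X\cdot Y=\tr XY$. Scalars are identified with multiples of the unit matrix. We consider the Lagrangian densities
\[
\frac1{2\sigma^2}\tr(\dot A^2+A^4)+\tr P(A),\qquad \deg P\le3 .
\]
The essential restriction is that $\dot A^2$ and $A^4$ have the same coefficient. The substitution $A(t)=\kappa+\sigma^{2/3}\tilde A(\sigma^{2/3}t)$ gives $\lambda_j=\kappa+\sigma^{2/3}\tilde\lambda_j$, and a suitable $\kappa$ removes the cubic term. So it is enough to treat
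\begin{equation}\label{lagr}
\cL=\frac12\tr\dot A^2+V(A),\qquad V(A)=\frac12\tr(A^2-\mu)^2-c\tr A,\qquad \mu,c\in\R .
\end{equation}

The weight $\exp(-\int\cL\,dt)$ has its standard meaning \cite{Simon}. The operator $H=-\frac12\Delta+V$ on $L^2(\Sym)$ has discrete spectrum and a simple lowest eigenvalue $\cE=\cE(\mu,c)$. Let $\psi>0$ be the ground state, with $\int\psi^2=1$. Then $A(t)$ is the diffusion with generator
\begin{equation}\label{gen}
\tfrac12\Delta+\nabla\ln\psi\cdot\nabla=\psi^{-1}(\cE-H)\psi .
\end{equation}
It does not explode, and its unique stationary law is $\psi^2\,dA$. The stationary process is continuous and isotropic, and its correlations decay exponentially.

Formally, $\mu\to-\infty$ is the white-noise limit. For $|c|<(d-1)/2$, the limit $\mu\to+\infty$ gives a strong strain with slowly turning axes. The parameter $c$ breaks the symmetry $A\to-A$. No limit is taken in the results below.

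\subsection{Main results}

For $u,v\in\R^{d\times k}$ put $N=uu^T$ and $M=vv^T$. Let $U(A)=\tr(A^3/3-\mu A)$, and define
\begin{equation}\label{Ik}
I_k(\mu,c)=\int\frac{\psi(M-N)}{\psi(0)}\;e^{-U(M-N)-2U(N)}\;|\det u^Tv|^{2c-k}\,du\,dv .
\end{equation}

\begin{theorem}\label{thm1}
Let $A(t)$ be the process \eqref{lagr} and let $1\le k\le d$. If $2c>k-1$, the integral \eqref{Ik} converges and
\begin{equation}\label{main}
\lambda_1+\dots+\lambda_k=\frac14\,\frac{\partial_\mu I_k}{I_k}.
\end{equation}
As a function of $c$, $I_k$ continues meromorphically to a neighbourhood of the real axis. The singularities of the quotient in \eqref{main} at real $c$ are removable, and \eqref{main} holds for all real $\mu$ and $c$.
\end{theorem}

Thus the whole spectrum is expressed through the one-time density $\psi^2$ and its dependence on $\mu$. For $k=1$ the integral reduces to three variables in any dimension, and to two if $c=0$ (Corollary~\ref{cor}).

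The second result shows that the GLE have more symmetry than isotropy provides. Write $\one=(1,\dots,1)$.

\begin{theorem}\label{thm2}
For each $\mu$ there is a convex real-analytic function $W$ on $\R^d$, independent of $c$, such that the GLE of the process \eqref{lagr} exist and satisfy
\begin{equation}\label{wW}
w(\eta)=W(\eta+\rho+c\one)-W(\rho+c\one),\qquad W(\rho+c\one)=-\cE(\mu,c).
\end{equation}
The function $W$ is invariant under all permutations and all sign changes of its arguments. Moreover $\lambda_1>\dots>\lambda_d$, and
\begin{equation}\label{signs}
\sgn(\lambda_i+\lambda_j)=\sgn(2c+\rho_i+\rho_j),\qquad 1\le i\le j\le d .
\end{equation}
\end{theorem}

\subsection{Related work}

The closest result is Grabsch's exact Lyapunov spectrum of the multichannel Schr\"odinger equation with white-noise potential \cite{Grabsch}; see also \cite{FLD}. There too a stationary Fokker--Planck equation is solved with the help of an auxiliary positive matrix. Our process may be viewed as the Riccati diffusion of such a model, reweighted by $\exp[(c-\frac{d+1}2)\int\tr A\,dt]$ and conditioned never to explode. After this conditioning the potential is no longer white, so the white-noise results do not apply.

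Several ingredients are classical. The change of variables we use is the double commutation transform \cite{Deift}. For Brownian motion it is the drift-reversing transform of Matsumoto and Yor \cite{MY}, extended to matrices by Rider and Valk\'o \cite{RV}. For $d=1$, \eqref{lagr} defines a Gibbs measure of the modified KdV equation \cite{FKV}. Our stationary density is modelled on the kernel of a Baxter $Q$-operator, whose relation to B\"acklund transformations is explained in \cite{PG,Sklyanin}. The permutation symmetry in Theorem~\ref{thm2} is Harish-Chandra's \cite{Helgason}, and its consequences for isotropic flows appear in \cite{SIKZ}.

Section II explains the idea for $d=1$. Section III constructs an explicit stationary measure. Sections IV and V prove the two theorems, and the Conclusion treats incompressible flows. Two technical lemmas are proved in the appendices.

\section{One-dimensional case}

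This section is motivation only. For $d=1$ one has simply $\lambda=\langle A\rangle$, but the mechanism is already visible. Suppose that $\lambda>0$, let $x=\exp\int A\,dt$, and put
\[
N=x^2\Big/\int_{-\infty}^t x^2\,ds,\qquad Y=A-N .
\]
Then $\dot N=2AN-N^2$, and the time average of $N$ is $2\lambda$. Hence $Y$ has mean $-\lambda$. We can repeat the construction with $-Y$ in place of $A$, obtain a function $M$, and put $B=Y+M$. The two steps give
\[
\dot A-A^2=\dot Y-Y^2,\qquad \dot Y+Y^2=\dot B+B^2 .
\]
Because $\dot A^2$ and $A^4$ have the same coefficient, the Lagrangian can be written with either sign as
\[
\cL[A]=\tfrac12\big(\dot A\mp(A^2-\mu)\big)^2\pm\partial_tU(A)-cA .
\]
Using one sign for each step, together with $N-M=\partial_t\ln(NM)$, we find
\[
\cL[A]-\cL[B]=\partial_t\big[U(A)+U(B)-2U(Y)-c\ln(NM)\big].
\]
The action changes only by a boundary term. This suggests that the joint density of $(A,N,M)$ is, up to a Jacobian,
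\[
\psi(A)\,\psi(B)\,e^{-U(A)-U(B)+2U(Y)}\,(NM)^c .
\]
We now verify a version of this guess in which $N$ and $M$ are matrices of rank $k$.

\section{Multi-dimensional equation}

We need three facts about $U$. An orthonormal basis $T_a$ of $\Sym$ satisfies $\sum_aT_a^2=\frac{d+1}2$, so
\begin{equation}\label{dU}
\nabla U(A)=A^2-\mu,\qquad \Delta U(A)=(d+1)\tr A .
\end{equation}
For $Y\in\Sym$ and positive semidefinite $N$,
\begin{equation}\label{coerc}
U(Y+N)-U(Y)=\tr\Big[N\big(Y+\tfrac12N\big)^2+\tfrac1{12}N^3-\mu N\Big]\ge\tr\big[\tfrac1{12}N^3-\mu N\big].
\end{equation}
We also use the following regularity statement, proved in Appendix A.

\begin{lemma}\label{lem1}
The map $(\mu,c)\mapsto\psi$ extends to a holomorphic map from a complex neighbourhood of $\R^2$ into the Schwartz space of $\Sym$.
\end{lemma}

\subsection{Iwasawa components}

Fix $R(0)\in SO(d)$ and write $Q(t)R(0)=RDZ$, where $R\in SO(d)$, $D$ is positive diagonal, and $Z$ is upper triangular with unit diagonal. For $R(0)=1$ the entries of $D$ are the $D_j$ of \eqref{defs}. With $X=R^TAR$, equation \eqref{eq} gives
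\begin{equation}\label{iwa}
\dot D_j=X_{jj}D_j,\qquad \dot R=\beta_A(R):=R\,\theta(X),
\end{equation}
where $\theta(X)$ is the antisymmetric matrix that agrees with $X$ below the diagonal. For $\nu\in\R^d$ define, on $\Sym\times SO(d)$,
\[
L_\nu=\tfrac12\Delta_A+\beta_A\cdot\nabla_R+q_\nu,\qquad
q_\nu=-\tfrac12\tr(A^2-\mu)^2+\sum_j(\nu_j-\rho_j)X_{jj}.
\]
The corresponding Feynman--Kac semigroup is
\[
P^\nu_tf(A,R)=\mathbb E_{A,R}\Big[e^{\int_0^tq_\nu\,ds}f(A_t,R_t)\Big].
\]
Under $\mathbb E_{A,R}$, the path $A_t$ is a Brownian motion started at $A$, and $R_t$ solves \eqref{iwa} starting from $R$. The potential $q_\nu$ is bounded above. Appendix B proves the following.

\begin{lemma}\label{lem2}
There is a real-analytic function $W$ on $\R^d$ with the following property. For each $\nu$ there are a smooth bounded function $h_\nu>0$ and a finite measure $m_\nu$ of full support such that $L_\nu h_\nu=W(\nu)h_\nu$ and
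\[
e^{-tW(\nu)}P^\nu_tf\longrightarrow m_\nu(f)\,h_\nu\qquad(t\to\infty)
\]
uniformly, for every bounded continuous $f$.
\end{lemma}

Since $\sum_jX_{jj}=\tr A$, the diffusion \eqref{gen} started at $A$, with $R(0)=R$, satisfies
\begin{equation}\label{moments}
\Big\langle\prod_jD_j^{\eta_j}\Big\rangle_{A,R}=\frac{e^{t\cE}}{\psi(A)}\,P_t^{\eta+\rho+c\one}\psi\,(A,R).
\end{equation}
By Lemma~\ref{lem2}, the right-hand side grows at the rate $W(\eta+\rho+c\one)+\cE$. The same holds after averaging with $\psi^2dA$, because $\psi$ is integrable. Taking $\eta=0$ gives $W(\rho+c\one)=-\cE$. This proves \eqref{wW}, and H\"older's inequality shows that $W$ is convex.

As $w$ is differentiable at $0$, the exponential Chebyshev inequality applied to \eqref{moments} gives
\begin{equation}\label{grad}
\frac1t\ln D_j\longrightarrow\lambda_j=\partial_jW(\rho+c\one)
\end{equation}
in probability, for every initial point $(A,R)$. In particular, the LE are real-analytic in $c$.

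\subsection{Change of variables}

Fix $k$. For $A\in\Sym$ and $u,v\in\R^{d\times k}$ put
\[
N=uu^T,\quad M=vv^T,\quad Y=A-N,\quad B=Y+M,\quad G=U(A)+U(B)-2U(Y).
\]
Let the diffusion $A(t)$ drive the equations
\begin{equation}\label{uv}
\dot u=\big(A-\tfrac12N\big)u,\qquad \dot v=-\big(Y+\tfrac12M\big)v .
\end{equation}
The cubic terms $-\frac12Nu$ and $-\frac12Mv$ decrease $|u|$ and $|v|$ respectively, so solutions exist for all $t\ge0$. Direct differentiation gives
\begin{equation}\label{NM}
\dot N=A^2-Y^2,\qquad \dot M=Y^2-B^2 .
\end{equation}
It also gives $\partial_t(u^Tv)=\frac12(u^Tu)(u^Tv)-\frac12(u^Tv)(v^Tv)$, whence
\begin{equation}\label{det}
\partial_t\det u^Tv=\tfrac12\tr(N-M)\,\det u^Tv .
\end{equation}
So $(A,u,v)$ is a non-exploding diffusion with smooth coefficients on the open set $\mathcal O=\{\det u^Tv\ne0\}$.

\begin{proposition}\label{prop}
Let $2c>k-1$ and put
\[
F(A,u,v)=\psi(B)\,e^{-G}\,|\det u^Tv|^{2c-k}.
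\]
Then $\psi(A)F/I_k$ is a stationary probability density of $(A,u,v)$.
\end{proposition}

\begin{pf}
\emph{Integrability.} Applying \eqref{coerc} twice, we obtain
\begin{equation}\label{Gbound}
G\ge\tfrac1{12}\tr(N^3+M^3)-\mu\tr(N+M).
\end{equation}
Hence $F\le Ce^{-(|u|^2+|v|^2)/2}|\det u^Tv|^{2c-k}$, uniformly in $A$. For independent standard Gaussian $u$ and $v$, the variable $|\det u^Tv|$ is a product of $2k$ independent chi variables, so its moments of order greater than $-1$ are finite. Thus $\int F\,du\,dv$ is a bounded continuous function of $A$, and $\psi F$ has finite mass and finite moments of all orders.

\emph{The Fokker--Planck equation.} Let $\cD$ be the vector field \eqref{uv} in the variables $(u,v)$, at fixed $A$. By \eqref{gen}, the stationary equation for $\psi F$ on $\mathcal O$ is
\begin{equation}\label{FP}
\big(\tfrac12\Delta_A-V(A)+\cE\big)F=\cD F+(\dv\cD)F .
\end{equation}
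Write
\[
a=A^2-\mu,\qquad b=B^2-\mu,\qquad y=Y^2-\mu,\qquad \Gamma=a+b-2y .
\]
By \eqref{dU}, $\nabla_AG=\Gamma$ and $\Delta_AG=(d+1)\tr(N+M)$. Also $\frac12\Delta\psi(B)=(V(B)-\cE)\psi(B)$. So the left-hand side of \eqref{FP}, divided by $F$, equals
\begin{equation}\label{lhs}
-\Gamma\cdot\nabla\ln\psi(B)+\tfrac12\big(|\Gamma|^2+|b|^2-|a|^2\big)+c\tr(N-M)-\tfrac{d+1}2\tr(N+M).
\end{equation}

We turn to the right-hand side. By \eqref{NM}, $\cD Y=y-a$ and $\cD B=-\Gamma$. Together with \eqref{det}, this gives
\[
\cD\ln F=-\Gamma\cdot\nabla\ln\psi(B)+b\cdot\Gamma+2y\cdot(y-a)+\big(c-\tfrac k2\big)\tr(N-M).
\]
The differential of $u\mapsto uu^Tu$ is $\delta\mapsto\delta\,u^Tu+u\,\delta^Tu+uu^T\delta$. Its three terms have traces $d\tr N$, $\tr N$ and $k\tr N$. Therefore
\[
\dv\cD=k\tr A-k\tr Y-\tfrac{d+k+1}2\tr(N+M)=\tfrac k2\tr(N-M)-\tfrac{d+1}2\tr(N+M).
\]
The sum of the last two displays equals \eqref{lhs} exactly when
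\[
\tfrac12\big(|\Gamma|^2+|b|^2-|a|^2\big)=b\cdot\Gamma+2y\cdot(y-a).
\]
This says that $|\Gamma-b|^2=|a-2y|^2$, which holds by the definition of $\Gamma$. So \eqref{FP} is satisfied.

\emph{Stationarity and normalization.} We apply Echeverr\'{\i}a's theorem \cite[Theorem 4.9.17]{EK}. If a probability measure on $\mathcal O$ annihilates the image of $C_c^\infty(\mathcal O)$ under a diffusion generator with continuous coefficients, then the martingale problem has a stationary solution with this marginal. Here the solution is unique, since the coefficients are smooth and the process never leaves $\mathcal O$. Hence $\psi F/I$ is stationary, where $I=\int\psi F\,dA\,du\,dv$.

Its marginal in $A$ is stationary for \eqref{gen}, so it equals $\psi^2$. By continuity,
\[
\int F(A,u,v)\,du\,dv=I\,\psi(A)\qquad\text{for every }A .
\]
At $A=0$ we have $Y=-N$ and $B=M-N$. Since $U$ is odd, this gives $I=I_k$.
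\end{pf}

By \eqref{uv}, the column space of $u$ is transported by $Q$. So for $2c>k-1$ the proposition also gives a stationary joint law of the strain $A$ and a material $k$-plane.

\section{Lyapunov exponents}

\subsection{Proof of Theorem \ref{thm1}}

Put $\Lambda_k=\lambda_1+\dots+\lambda_k$. First let $2c>k-1$, and take $(A,u,v)$ stationary as in Proposition~\ref{prop}.

From \eqref{uv}, $u(t)=Q(t)u(0)C(t)$, where the $k\times k$ matrix $C$ solves $\dot C=-\frac12C\,u^Tu$ with $C(0)=1$. With $\vol u=(\det u^Tu)^{1/2}$, it follows that
\begin{equation}\label{volume}
\frac1t\ln\vol\big(Q(t)u(0)\big)=\frac1t\ln\vol u(t)+\frac1{2t}\int_0^t\tr N\,ds .
\end{equation}
Condition on the initial state, and choose $R(0)$ so that its first $k$ columns span the column space of $u(0)$. Then $\vol(Qu(0))=D_1\cdots D_k\vol u(0)$. By \eqref{grad}, the left-hand side of \eqref{volume} tends to $\Lambda_k$ in probability. The first term on the right tends to zero in probability, by stationarity. The second term is uniformly integrable and has constant mean. Hence
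\begin{equation}\label{meanN}
\Lambda_k=\tfrac12\langle\tr N\rangle .
\end{equation}

Now use $(Y,u,v)$ as integration variables:
\[
I_k=\int\psi(Y+N)\,\psi(Y+M)\,e^{-G}\,|\det u^Tv|^{2c-k}\,dY\,du\,dv .
\]
The integrand is symmetric under $u\leftrightarrow v$. So $\langle\tr M\rangle=\langle\tr N\rangle$, and $B$ has the same density $\psi^2$ as $A$. Lemma~\ref{lem1} and \eqref{Gbound} allow differentiation under the integral sign, and $\partial_\mu G=-\tr(N+M)$. Therefore
\[
\frac{\partial_\mu I_k}{I_k}=\langle\tr(N+M)\rangle+2\int\psi\,\partial_\mu\psi\,dA .
\]
The last integral vanishes because $\int\psi^2=1$ for all $\mu$. With \eqref{meanN}, this proves \eqref{main} for $2c>k-1$.

For the remaining $c$, write \eqref{Ik} as $\int K_{\mu,c}\,f^{c-k/2}\,du\,dv$, where $f=(\det u^Tv)^2$. By Lemma~\ref{lem1} and \eqref{Gbound}, $K_{\mu,c}$ is a Schwartz function of $(u,v)$ that depends holomorphically on $(\mu,c)$ near $\R^2$. Bernstein's theorem \cite{Bernstein} states that, for a nonzero nonnegative polynomial $f$, the power $f^z$ continues to a meromorphic function of $z\in\mathbb C$ with values in tempered distributions. So, for fixed $\mu$, both $I_k$ and $\partial_\mu I_k$ are meromorphic in $c$ near the real axis.

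By \eqref{grad}, $\Lambda_k$ is analytic there. The meromorphic function $4\Lambda_kI_k-\partial_\mu I_k$ vanishes on a half-line, and hence identically. Since $I_k\not\equiv0$, the theorem follows. \hfill$\square$

\subsection{The leading exponent}

For a number $x$ write $U_1(x)=x^3/3-\mu x$, and put
\[
\chi(x,y)=\psi\big(\operatorname{diag}(x,-y,0,\dots,0)\big)\big/\psi(0).
\]

\begin{corollary}\label{cor}
For the process \eqref{lagr} with $c>0$,
\begin{multline}\label{triple}
\lambda_1=\frac14\partial_\mu\ln\int_{\R_+^3}(x+y)(xy)^{\frac{d-3}2}\big[z(x+y+z)\big]^{c-1}\\
\times\chi(x,y)\,e^{-U_1(x)+U_1(y)-2U_1(y+z)}\,dx\,dy\,dz .
\end{multline}
For $c=0$,
\begin{equation}\label{double}
\lambda_1=\frac14\partial_\mu\ln\int_{\R_+^2}(xy)^{\frac{d-3}2}\,\chi(x,y)\,e^{-U_1(x)-U_1(y)}\,dx\,dy .
\end{equation}
\end{corollary}

\begin{pf}
For $k=1$ put $n=|u|^2$, $m=|v|^2$ and $p=u^Tv$. The image of $du\,dv$ is a constant multiple of $(nm-p^2)^{(d-3)/2}dn\,dm\,dp$. The nonzero eigenvalues $x$ and $-y$ of $M-N$ satisfy $x-y=m-n$ and $xy=nm-p^2$. With $z=n-y$ we get
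\[
n=y+z,\qquad m=x+z,\qquad p^2=z(x+y+z),\qquad
\Big|\frac{\partial(n,m,p^2)}{\partial(x,y,z)}\Big|=x+y .
\]
Substitution in \eqref{Ik} gives \eqref{triple}.

For \eqref{double}, put $p=\sqrt{nm}\cos\vartheta$ instead. The measure $c\,|p|^{2c-1}du\,dv$ becomes a constant multiple of
\[
(nm)^{c+\frac{d-3}2}\,dn\,dm\cdot c\,|\cos\vartheta|^{2c-1}\sin^{d-2}\vartheta\,d\vartheta .
\]
As $c\downarrow0$, the angular factor tends to the unit mass at $\vartheta=\pi/2$, where $x=m$ and $y=n$. By \eqref{Gbound} and dominated convergence, $cI_1$ and $c\,\partial_\mu I_1$ tend to the same constant times the integral in \eqref{double} and its $\mu$-derivative. Finally, $\lambda_1$ is continuous in $c$.
\end{pf}

The following check is formal and is not used in any proof. Let $c=0$ and $\mu=-\omega^2/2$ with $\omega$ large. Then $A$ is close to an Ornstein--Uhlenbeck process with correlation time $1/\omega$, and $\chi\approx e^{-\omega(x^2+y^2)/2}$. Formula \eqref{double} gives
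\[
\lambda_1\approx\frac{d-1}{2\omega^2}\Big(1-\frac{3(d+1)}{2\omega^3}\Big).
\]
The leading term is the white-noise value. Ordinary perturbation theory gives the same correction as a sum of two parts. The quartic term changes the integrated covariance of the traceless strain by the relative amount $-(2d+3)/(2\omega^3)$, and time ordering contributes $-d/(2\omega^3)$. Formula \eqref{shift} contains only the first part.

\section{Symmetry of the GLE}

We complete the proof of Theorem~\ref{thm2}. Formula \eqref{wW}, convexity and analyticity were obtained in Section III.

\subsection{Permutations}

For $\det Q>0$, the spherical function
\[
\varphi_\nu(Q)=\int_{SO(d)}\prod_jD_j(QR)^{\nu_j-\rho_j}\,dR
\]
is symmetric in $\nu_1,\dots,\nu_d$ \cite[Ch.~IV, Theorem 4.3]{Helgason}. By isotropy, $D(QR)=D(R^TQR)$ has the same law as $D(Q)$. So $\langle\prod_jD_j^{\eta_j}\rangle=\langle\varphi_{\eta+\rho}(Q)\rangle$, and $W$ is symmetric by \eqref{wW}.

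\subsection{Sign changes}

It is enough to prove $W(\nu')=W(\nu)$ when $\nu_1>0$ and $\nu'=(-\nu_1,\nu_2,\dots,\nu_d)$. We do so by turning $h_\nu$ into a positive eigenfunction of $L_{\nu'}$. By \eqref{dU},
\[
\tilde L_\nu:=e^{-U}L_\nu e^{U}=\tfrac12\Delta_A+(A^2-\mu)\cdot\nabla_A+\beta_A\cdot\nabla_R+\sum_j(\nu_j+j)X_{jj}.
\]
The function $g=e^{-U}h_\nu$ satisfies $\tilde L_\nu g=W(\nu)g$. Let $\Pi$ be the orthogonal projector onto the first column of $R$. For $s>0$ put
\[
A_s=A+s\Pi,\qquad g_s(A,R)=g(A_s,R).
\]
Replacing $A$ by $A_s$ adds $s$ to $X_{11}$ and leaves the other entries of $X$ unchanged. So $\beta_{A_s}(R)=\beta_A(R)$. By \eqref{iwa}, $\beta_A\cdot\nabla_R\Pi=A\Pi+\Pi A-2X_{11}\Pi$. Consequently
\begin{align*}
A^2+s\,\beta_A\cdot\nabla_R\Pi&=A_s^2-(s^2+2sX_{11})\Pi,\\
\sum_j(\nu'_j+j)X_{jj}&=\sum_j(\nu_j+j)(R^TA_sR)_{jj}-(\nu_1+1)s-2\nu_1X_{11}.
\end{align*}
Since $\partial_sg_s=\Pi\cdot\nabla_Ag(A_s,R)$, the chain rule gives
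\[
\big(\tilde L_{\nu'}-W(\nu)\big)g_s=-(s^2+2sX_{11})\,\partial_sg_s-\big((\nu_1+1)s+2\nu_1X_{11}\big)g_s .
\]
After multiplication by $s^{\nu_1-1}$, the right-hand side is a total derivative:
\begin{equation}\label{total}
\big(\tilde L_{\nu'}-W(\nu)\big)\,s^{\nu_1-1}g_s=-\partial_s\big[s^{\nu_1}(s+2X_{11})\,g_s\big].
\end{equation}

Define
\[
h'(A,R)=e^{U(A)}\int_0^\infty s^{\nu_1-1}g_s\,ds=\int_0^\infty s^{\nu_1-1}e^{U(A)-U(A_s)}\,h_\nu(A_s,R)\,ds .
\]
By \eqref{coerc}, $e^{U(A)-U(A_s)}\le e^{-s^3/12+\mu s}$. So $h'$ is positive, bounded and continuous. For the same reason, the bracket in \eqref{total} tends to zero locally uniformly as $s\to\infty$. It also does so as $s\to0$, because $\nu_1>0$. Integrating \eqref{total}, we get $L_{\nu'}h'=W(\nu)h'$ in the sense of distributions.

The operator $L_{\nu'}-W(\nu)$ is hypoelliptic (Appendix B), so $h'$ is smooth. Since $h'$ is bounded and $q_{\nu'}$ is bounded above, It\^o's formula gives $P_t^{\nu'}h'=e^{tW(\nu)}h'$. Comparison with Lemma~\ref{lem2} yields $W(\nu')=W(\nu)$.

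\subsection{Order and signs of the LE}

Let $\alpha$ be one of the vectors $e_i$ or $e_i\pm e_j$, $i\ne j$. The reflection in $\alpha^\perp$ is a signed permutation. So, on every line parallel to $\alpha$, the function $W$ is convex, analytic, and even about the point where the line meets $\alpha^\perp$.

Suppose $W$ were constant on one such line. By convexity it would be constant on all parallel lines. The images of $\alpha$ under signed permutations span $\R^d$, so $W$ would be constant. This is impossible: a trial function with positive mean of $\tr A$ shows that $-\cE(\mu,c)\to\infty$ as $c\to\infty$.

Hence the derivative of $W$ along each such line is strictly increasing, and
\[
\sgn\big(\alpha\cdot\nabla W(\nu)\big)=\sgn(\alpha\cdot\nu).
\]
Put $\nu=\rho+c\one$ and use \eqref{grad}. The choice $\alpha=e_i-e_j$ gives $\lambda_1>\dots>\lambda_d$, and the other choices give \eqref{signs}. \hfill$\square$

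\section{Conclusion. Incompressible flows}

For the family \eqref{lagr}, Theorem~\ref{thm1} determines all the LE from the ground state of $H$. Theorem~\ref{thm2} shows that $\lambda_j$ changes sign exactly at $c=-\rho_j$, for every $\mu$. Equation \eqref{eq} is also one chiral component of a zero-energy Dirac equation with mass $A(t)$. These thresholds are the critical points known for a white-noise mass \cite{GT}, and in this family the correlations do not move them.

For applications to incompressible flows one takes the traceless part $A^0=A-\frac1d\tr A$. This is again a continuous stationary isotropic process, with evolution matrix $Q^0=(\det Q)^{-1/d}Q$. Its exponents are
\[
\lambda^0_j=\lambda_j+\frac1d\,\partial_c\cE,\qquad
w^0(\eta)=w(\eta-\bar\eta\one),\qquad \bar\eta=\frac1d\sum_j\eta_j .
\]
In three dimensions only $I_1$ and $\cE$ are needed, because
\[
\lambda_3(\mu,c)=-\lambda_1(\mu,-c),\qquad \lambda_1+\lambda_2+\lambda_3=-\partial_c\cE .
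\]

The sign symmetry also gives exact growth rates of some moments. For $d=3$ and $\eta=(3-6c,0,0)$,
\[
\eta-\bar\eta\one+\rho+c\one=(3-3c,\;3c-1,\;3c-2),
\]
which is a signed permutation of $\rho+(3c-2)\one$. Therefore
\[
\lim_{t\to\infty}\frac1t\ln\big\langle|Q^0e_1|^{3-6c}\big\rangle=\cE(\mu,c)-\cE(\mu,3c-2).
\]
For $c=1/6$ this is the growth rate of the mean energy of a frozen-in magnetic field, for every $\mu$.

We have not found a closed expression for $w(\eta)$ at general $\eta$. The two theorems give $W$ and its gradient on the line $\rho+\R\one$ and on its images under signed permutations. The proofs use the equality of the coefficients of $\dot A^2$ and $A^4$, and they do not cover the Ornstein--Uhlenbeck process.

\section*{Appendix A: The ground state}

We prove Lemma~\ref{lem1}. Since $\tr A^4\ge|A|^4/d$, the terms of $V$ that contain $\mu$ and $c$ are infinitesimally form-bounded with respect to $-\frac12\Delta+\frac12\tr A^4$. So $H$ is a holomorphic family of type (B) \cite[Ch.~VII]{Kato}. Its simple isolated eigenvalue $\cE$ and the eigenvector $\psi\in L^2$, normalized by $\int\psi^2=1$, continue holomorphically to a neighbourhood of $\R^2$.

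Let $\phi=\min(|A|,n)$. Multiply $(H-\cE)\psi=0$ by $e^{2\phi}\bar\psi$, integrate, and take the real part:
\[
\int\Big[\tfrac12\big|\nabla(e^\phi\psi)\big|^2+\Big(\operatorname{Re}(V-\cE)-\tfrac12|\nabla\phi|^2\Big)e^{2\phi}|\psi|^2\Big]dA=0 .
\]
Outside a fixed ball, $\operatorname{Re}(V-\cE)\ge\frac32$, locally uniformly in $(\mu,c)$. Letting $n\to\infty$, we get a locally uniform bound on $\|e^{|A|}\psi\|_{L^2}$.

Next apply interior elliptic estimates on unit balls to $\Delta\psi=2(V-\cE)\psi$. Since $V$ is a polynomial, every derivative of $\psi$ is bounded by a polynomial times $e^{-|A|}$. So all Schwartz seminorms of $\psi$ are locally bounded in $(\mu,c)$. By Cauchy's formula, the Taylor series in $(\mu,c)$ converges in each of these seminorms. \hfill$\square$

\section*{Appendix B: The Feynman--Kac semigroup}

We prove Lemma~\ref{lem2}. Let $C_b$ be the space of bounded continuous functions on $\Sym\times SO(d)$, and $C_0$ the subspace of those vanishing at infinity.

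\emph{Hypoellipticity.} For each $R$, the linear map $A\mapsto\beta_A(R)$ sends $\Sym$ onto the tangent space of $SO(d)$. So the fields $T_a\cdot\nabla_A$ and their commutators $\beta_{T_a}\cdot\nabla_R$ with the drift span the tangent space of $\Sym\times SO(d)$. By H\"ormander's theorem \cite{Hormander}, $\partial_t-L_\nu$ and $L_\nu-\mathrm{const}$ are hypoelliptic.

\emph{Compactness.} For $f\in C_b$, the function $P_t^\nu f$ is a continuous distributional solution of $(\partial_t-L_\nu)P^\nu_tf=0$. By hypoellipticity and the closed graph theorem, the $C^1$ norm of $P^\nu_1f$ on any compact set is at most $C\|f\|_\infty$. Moreover $|P^\nu_1f|\le\|f\|_\infty P^\nu_11$. The function $P_1^\nu1$ tends to zero as $|A|\to\infty$, because $q_\nu$ is bounded above and tends to $-\infty$. By the Arzel\`a--Ascoli theorem, $P^\nu_1:C_b\to C_0$ is compact.

\emph{Positivity.} Every smooth curve in $SO(d)$ solves \eqref{iwa} for some smooth path $A(t)$. Changing this path on short initial and final intervals gives it any prescribed endpoints and moves the final value of $R$ arbitrarily little. Since Wiener measure has full support, the kernel of $P^\nu_1$ has full support from every starting point.

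\emph{The leading eigenvalue.} Thus $P^\nu_1$ is a compact positive irreducible operator on $C_0$. By the Krein--Rutman and de Pagter theorems \cite[Ch.~4]{MN}, the spectral radius $r$ of such an operator is positive and is an algebraically simple eigenvalue. It has a positive eigenfunction $h_\nu$ and a finite eigenmeasure $m_\nu$ of full support. We normalize them by $m_\nu(h_\nu)=1$ and set $W(\nu)=\ln r$.

Suppose $P_1^\nu f=\zeta f$ with $f\ne0$ and $|\zeta|=r$. Then $r|f|\le P_1^\nu|f|$, and integration against $m_\nu$ forces equality. As the kernel has full support, $f$ has constant phase, so $\zeta=r$. The rest of the spectrum therefore lies in a smaller disc, which gives the stated convergence along integer times.

The operators $P^\nu_s$, $0\le s\le1$, are uniformly bounded and commute with $P_1^\nu$. Simplicity of $r$ and the semigroup law give $P_s^\nu h_\nu=r^sh_\nu$. So the convergence holds for real $t\to\infty$, and $h_\nu$ is a smooth solution of $L_\nu h_\nu=W(\nu)h_\nu$.

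\emph{Analyticity.} The weight $\exp\int_0^1q_\nu\,ds$ is entire in $\nu$. On compact subsets of $\mathbb C^d$ it is bounded uniformly over all paths. Hence $P_1^\nu$ is entire in operator norm, and its simple dominant eigenvalue is analytic near every real $\nu$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{FGV} G. Falkovich, K. Gaw\c{e}dzki, and M. Vergassola, Rev. Mod. Phys. \textbf{73}, 913 (2001).

\bibitem{Oseledets} V. I. Oseledets, Trans. Moscow Math. Soc. \textbf{19}, 197 (1968).

\bibitem{LeJan} Y. Le Jan, Z. Wahrsch. Verw. Gebiete \textbf{70}, 609 (1985).

\bibitem{Newman} C. M. Newman, Commun. Math. Phys. \textbf{103}, 121 (1986).

\bibitem{CFKL} M. Chertkov, G. Falkovich, I. Kolokolov, and V. Lebedev, Phys. Rev. E \textbf{51}, 5609 (1995).

\bibitem{SK} A. A. Schekochihin and R. M. Kulsrud, \emph{Finite-correlation-time effects in the kinematic dynamo problem}, arXiv:astro-ph/0002175.

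\bibitem{GM} K. Gustavsson and B. Mehlig, \emph{Lyapunov exponents for particles advected in compressible random velocity fields at small and large Kubo numbers}, arXiv:1307.3899.

\bibitem{FM} G. Falkovich and M. Martins Afonso, \emph{Fluid-particle separation in a random flow described by the telegraph model}, arXiv:nlin/0703054.

\bibitem{IKSZ} A. S. Il'yn, A. V. Kopyev, V. A. Sirota, and K. P. Zybin, \emph{Long-term properties of finite-correlation time isotropic stochastic systems}, Phys. Rev. E \textbf{105}, 054130 (2022).

\bibitem{Simon} B. Simon, \emph{Functional Integration and Quantum Physics} (Academic Press, 1979).

\bibitem{Grabsch} A. Grabsch, \emph{Exact Lyapunov spectrum and localization length of the multichannel disordered Schr\"odinger equation}, arXiv:2611.34455.

\bibitem{FLD} Y. V. Fyodorov and P. Le Doussal, \emph{Exact spectral integrability of a finite-channel random Schr\"odinger operator: from fermionization of the Dyson--Riccati gas to Kontsevich integral}, arXiv:2610.27154.

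\bibitem{Deift} P. Deift, Duke Math. J. \textbf{45}, 267 (1978).

\bibitem{MY} H. Matsumoto and M. Yor, Osaka J. Math. \textbf{38}, 383 (2001).

\bibitem{RV} B. Rider and B. Valk\'o, \emph{Matrix Dufresne identities}, arXiv:1409.1954.

\bibitem{FKV} J. Forlano, R. Killip, and M. Visan, \emph{Invariant measures for mKdV and KdV in infinite volume}, arXiv:2401.04292.

\bibitem{PG} V. Pasquier and M. Gaudin, J. Phys. A \textbf{25}, 5243 (1992).

\bibitem{Sklyanin} E. K. Sklyanin, \emph{B\"acklund transformations and Baxter's $Q$-operator}, arXiv:nlin/0009009.

\bibitem{Helgason} S. Helgason, \emph{Groups and Geometric Analysis} (Academic Press, 1984).

\bibitem{SIKZ} V. A. Sirota, A. S. Il'yn, A. V. Kopyev, and K. P. Zybin, \emph{Lagrangian stochastic integrals of motion in isotropic random flows}, Phys. Fluids \textbf{36}, 021701 (2024).

\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence} (Wiley, 1986).

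\bibitem{Bernstein} I. N. Bernstein, Funct. Anal. Appl. \textbf{6}, 273 (1972).

\bibitem{GT} A. Grabsch and C. Texier, \emph{Topological phase transitions in the 1D multichannel Dirac equation with random mass and a random matrix model}, arXiv:1506.05322.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. (Springer, 1976).

\bibitem{Hormander} L. H\"ormander, Acta Math. \textbf{119}, 147 (1967).

\bibitem{MN} P. Meyer-Nieberg, \emph{Banach Lattices} (Springer, 1991).

\end{thebibliography}

\end{document}
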